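# A SHORT PROOF OF THE PROJECTION THEOREM FOR CONVEX POLYHEDRAL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kohler showed that $x$ can be eliminated from a finite real system $Ax+By\ge d$ by using one multiplier from each extreme half-line of the cone $wA=0,\ w\ge 0$. He also showed that a finite set of such multipliers which works for all $B$ and $d$ must meet every one of these half-lines. We prove this from elementary linear algebra, without induction, pivoting or limits, and without assuming Farkas' Lemma or any theorem on cones. The one substantial step applies Radon's sign-splitting argument to the slack vectors of a minimal inconsistent system. The correctness of Fourier-Motzkin elimination and of Kohler's deletion rules follows as a consequence.

## 1. INTRODUCTION

The problem treated in Kohler's report [8] is the following. We are given $m$ linear inequalities

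$$Ax+By\ge d, \tag{1.1}$$

where $A$ is a real $m\times n$ matrix, and we want to describe the projection

$$Y=\{y\mid (1.1)\text{ holds for some }x\}$$

as economically as is possible from a knowledge of $A$ alone.

Let $C=\{w\mid wA=0,\ w\ge0\}$. For any subset $H$ of $C$, every point of $Y$ satisfies

$$wBy\ge wd,\qquad \forall\ w\in H. \tag{1.2}$$

The question is when the converse holds.

We use the definitions of [8]. Write $I(w)=\{i\mid w_i\neq0\}$. A nonzero $g\in C$ is an *extreme vector* if the rows of $A$ indexed by $I(g)$ have rank $|I(g)|-1$. Its nonnegative multiples form an *extreme half-line*. A *sufficient set* $G$ has exactly one nonzero vector from each extreme half-line. We allow $G$ to be empty. An empty sum is zero, and an empty system restricts nothing.

If $g$ is extreme, the linear relations among the rows indexed by $I(g)$ form a space of dimension one. Hence

$$w\in C,\quad I(w)\subseteq I(g)\quad\Longrightarrow\quad w\text{ is a nonnegative multiple of }g. \tag{1.3}$$

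In particular $I(g)$ determines the half-line, so $G$ is finite. Also $|I(g)|\le n+1$, because the rank is at most $n$.

**Main Theorem.** *For a finite subset $H$ of $C$ the following are equivalent.*

*(a) $H$ contains a positive multiple of every element of $G$.*

*(b) The system (1.2) defines $Y$, for all $B$ and $d$.*

*(c) Every element of $C$ is a nonnegative linear combination of elements of $H$.*

*For an infinite subset $H$, (a) and (c) are still equivalent and imply (b).*

Thus $G$ itself defines $Y$ and generates $C$, and no smaller subset of $C$ has property (b) or (c). This is the result announced in the introduction of [8] and assembled there from Theorems 3.1, 4.2 and 5.1. The last of these is printed without the assumption that $H$ is finite, but is false in that generality. Section 4 gives a counterexample and the correct statement for infinite $H$.

We prove (a) ⇒ (b) in Section 2 and (b) ⇒ (c) ⇒ (a) in Section 3, and this completes the proof of the Main Theorem. Sections 4 and 5 deduce Kohler's assertions on conciseness and on the Fourier-Motzkin Method. Section 6 credits the sources of the ideas and compares the proof with earlier ones.

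## 2. THE KEY THEOREM

**Theorem 2.1.** *If $Ax\ge b$ has no solution, then $wb>0$ for some extreme vector $w$ of $C$.*

**Proof:** Choose an inconsistent subsystem with the fewest inequalities. An extreme vector for its rows, padded with zeros, is an extreme vector of $C$. So we may assume that this subsystem is the whole system. Then the affine space of slack vectors

$$L=\{Ax-b\mid x\in\mathbb R^n\}\subseteq\mathbb R^m$$

contains no nonnegative point, but for each $i$ it contains a point $s^i$ whose components other than the $i$-th are nonnegative.

*The vectors $s^1,\dots,s^m$ are linearly independent.* Otherwise we could separate the terms of a nontrivial relation by sign and rescale, obtaining an index set $P$ with

$$\sum_{i\in P}\lambda_is^i=\sum_{i\notin P}\lambda_is^i,\qquad \lambda\ge0,\qquad \sum_{i\in P}\lambda_i=1 .$$

The left side shows that this point is in $L$. For every $k$ its $k$-th component is nonnegative, because one of the two sides does not involve $s^k$. This is a contradiction.

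The affine hull of the $s^i$ is therefore a hyperplane missing the origin. Since $L$ contains this hyperplane and is not all of $\mathbb R^m$, the two coincide:

$$L=\{s\mid ws=-1\}\quad\text{for some }w .$$

Hence $wA=0$, $wb=1$ and $\operatorname{rank}A=\dim L=m-1$.

If $w_i<0$, then $L$ would meet the positive $i$-th axis, so $w\ge0$. If $w_i=0$, we would then have $ws^i\ge0$. Thus all $m$ components of $w$ are positive, and $w$ is extreme. Q.E.D.

**Proof of (a) ⇒ (b):** If $y\notin Y$, then $Ax\ge d-By$ has no solution. By Theorem 2.1, $w(d-By)>0$ for some extreme $w$. A positive multiple of $w$ is in $H$, so $y$ violates (1.2). Q.E.D.

**Example.** Consider $x_1\ge1,\ x_2\ge1,\ -x_1-x_2\ge-1$. The points $(-1,1)$, $(2,-1)$ and $(1,2)$ violate only the first, second and third inequality respectively. Their slack vectors are

$$(-2,0,1),\qquad(1,-2,0),\qquad(0,1,-2).$$

The plane through these is $s_1+s_2+s_3=-1$, which gives the multiplier $w=(1,1,1)$.

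## 3. THE CONVEX CONE $wA=0,\ w\ge0$

**Proof of (b) ⇒ (c):** We need (b) only when $B$ is the identity and $d=0$. Let $w\in C$. Since $wy\ge0$ on $Y$, the finite system

$$hy\ge0\quad(h\in H),\qquad -wy\ge1$$

has no solution $y$. Theorem 2.1, applied to this system, gives multipliers $\lambda_h\ge0$ and $\mu>0$ with $\sum_h\lambda_hh-\mu w=0$. Divide by $\mu$. Q.E.D.

**Proof of (c) ⇒ (a):** Write $g\in G$ as a positive combination of nonzero elements of $H$, and let $h$ be one of them. Nonnegative vectors cannot cancel, so $I(h)\subseteq I(g)$. By (1.3), $h$ is a positive multiple of $g$. Q.E.D.

Finiteness of $H$ was used only in (b) ⇒ (c). The finite set $G$ has property (a), hence (c), and so (a) implies (c) for infinite $H$ too. The Main Theorem is now proved.

It also gives Kohler's test for extreme vectors [8, Theorem 5.2].

**Corollary 3.1.** *For every nonzero $w\in C$ there is a $g\in G$ with $I(g)\subseteq I(w)$. Moreover, $w$ is extreme if and only if no nonzero $v\in C$ has $I(v)\subsetneq I(w)$.*

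**Proof:** Write $w$ as a positive combination of elements of $G$, and let $g$ be one of them. Then $I(g)\subseteq I(w)$. If there is no such $v$, then $I(w)=I(g)$, so $w$ is extreme. The converse follows from (1.3). Q.E.D.

## 4. THE CONCISENESS OF THE DEFINITION OF $Y$

In general the number $|G|$ cannot be lowered, even by admitting inequalities which are not of the form (1.2).

**Theorem 4.1.** *If $B$ is the identity and $d=0$, then every finite system of inequalities $hy\ge\delta$ which defines $Y$ has at least $|G|$ members.*

**Proof:** Here $Y=\{v-Ax\mid v\ge0,\ x\in\mathbb R^n\}$ is a cone containing $0$. So if $hy\ge\delta$ holds on $Y$, then $\delta\le0$ and $hy\ge0$ on $Y$. The latter means that $h\in C$. Replacing every $\delta$ by $0$ therefore gives a system of the form (1.2) which still defines $Y$. By the two proofs in Section 3, its multipliers have property (a). Q.E.D.

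For infinite $H$, (b) does not imply (a). Let $A$ be the $2\times1$ zero matrix and $H=\{w\mid w_1>0,\ w_2>0\}$. Then (1.2) is equivalent to $By\ge d$, which defines $Y$, yet $H$ contains no extreme vector. Kohler applies his Theorem 5.1 only to finite sets, so his method is unaffected. The general statement is as follows. It is not used elsewhere.

**Theorem 4.2.** *An arbitrary subset $H$ of $C$ has property (b) if and only if every $g\in G$ is a limit of positive multiples of elements of $H$.*

**Proof:** Under the stated condition, a solution of (1.2) satisfies $gBy\ge gd$ for all $g\in G$ by continuity, and so lies in $Y$.

Conversely, assume (b), take $B$ to be the identity and $d=0$, and fix $g\in G$. For $t=1,2,\dots$ let $y^t$ have components $-1$ on $I(g)$ and $t$ elsewhere. Since $gy^t<0$, we have $y^t\notin Y$, so $h^ty^t<0$ for some $h^t\in H$. Rescale $h^t$ so that its components sum to $1$. Those outside $I(g)$ then sum to less than $1/t$. A subsequence therefore converges to a nonzero $h\in C$ with $I(h)\subseteq I(g)$. By (1.3), $h$ is a positive multiple of $g$. Q.E.D.

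## 5. THE FOURIER-MOTZKIN ELIMINATION METHOD

The elimination step is the one-column case of the Main Theorem. For a column $a$, let $M(a)$ be the matrix with rows

$$e_i\quad(a_i=0),\qquad\qquad \frac{e_i}{|a_i|}+\frac{e_k}{|a_k|}\quad(a_i>0>a_k),$$

where the $e_i$ are unit row vectors. An extreme vector for the matrix $a$ has at most two nonzero components. By the definition it involves either one zero entry of $a$ or two entries of opposite signs. So the rows of $M(a)$ are a sufficient set, and for every column $c$,

$$at\ge c\ \text{ for some scalar }t\quad\Longleftrightarrow\quad M(a)\,c\le0. \tag{5.1}$$

Let $a^1,\dots,a^n$ be the columns of $A$ in any order. Let $A^j$ consist of the first $j$ of them, and put $C^j=\{w\mid wA^j=0,\ w\ge0\}$. Kohler's method starts from the $m\times m$ identity matrix $N^0$. It obtains $N^j$ from the matrix

$$M(N^{j-1}a^j)\,N^{j-1}$$

by deleting rows one at a time, under either of two optional rules.

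1. A row with more than $j+1$ nonzero components may be deleted.
2. A row $w$ may be deleted if another remaining row $v$ has $I(v)\subseteq I(w)$.

Matrices with no rows are allowed. If nothing is ever deleted, this is the Fourier-Motzkin Method.

**Theorem 5.1.** *However the rules are used, for $j=1,\dots,n$ the rows of $N^j$ are nonzero elements of $C^j$ and include a sufficient set for $C^j$. If rule 2 permits no further deletion from $N^j$, its rows are exactly a sufficient set.*

**Proof:** We prove the first assertion by induction, together with the statement that, for every $b$,

$$A^jx\ge b\ \text{ is solvable}\quad\Longleftrightarrow\quad N^jb\le0. \tag{5.2}$$

For $j=0$ both sides say that $b\le0$, and the rows of $N^0$ are nonnegative and nonzero.

For $j\ge1$ put $N=N^{j-1}$ and $M=M(Na^j)$. The rows of $MN$ are nonnegative and nonzero, and they annihilate both $A^{j-1}$ and $a^j$. By the induction hypothesis and (5.1),

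$$A^jx\ge b\ \text{ is solvable}\iff N(b-a^jt)\le0\ \text{ for some }t\iff MNb\le0 .$$

Taking $b=d-By$, we see that the rows of $MN$ have property (b) for $A^j$, and hence property (a). Rule 1 never deletes an extreme vector. By (1.3), rule 2 deletes one only when a positive multiple of it remains. So the rows of $N^j$ retain property (a), and (5.2) follows from (a) ⇒ (b).

Finally, by Corollary 3.1 and property (a), for each row $w$ there is an extreme row $g$ with $I(g)\subseteq I(w)$. If rule 2 does not apply, these must be the same row, and no two rows are proportional. Q.E.D.

In particular, (1.2) defines $Y$ both when $H$ is the set of Fourier-Motzkin multipliers and when $H=C$. This is the identity $U\equiv V\equiv W$ of [8, Theorem 3.1].

## 6. COMPARISON WITH OTHER PROOFS

The statement of Theorem 2.1 is classical. The description of minimal inconsistent systems by rank $m-1$ and a positive multiplier goes back to Motzkin [10] and Fan [5]. Three ideas in the proofs are also borrowed.

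- Splitting a relation by signs, to obtain a point which satisfies every constraint, is the device of Radon's proof of Helly's theorem [11].
- Starting from a minimal inconsistent system is the approach to Farkas' Lemma of Conforti, Di Summa and Zambelli [4]. The lecture notes [3], which I cite from memory, also reach that lemma through a minimal family, by invoking Helly's theorem.
- The proof of (b) ⇒ (c) is the standard polarity argument. Kohler uses it, with the same choice of $B$ and $d$, for his Theorem 5.1.

The simplification lies in using Radon's device to show that the slack vectors are a *basis*. The space $L$ is then itself the separating hyperplane, and the multiplier, its sign and its extremality are all read from one equation. I know of no earlier source for the argument in this form, though the literature on Farkas' Lemma is too large to exclude one. The earlier routes known to me compare as follows.

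**(i) Kohler's proof.** In [8] the Fourier-Motzkin Method is established first. The elements of $C$ are then decomposed by repeatedly subtracting basic solutions, whose existence is taken from the Simplex Method, and Farkas' Lemma is quoted for minimality. None of these three is needed in Sections 2 and 3.

**(ii) The usual modern proof.** This combines Farkas' Lemma, the generation of a pointed cone by its extreme rays, and the rank description of those rays. See Balas [1] and, recently, Khanna [7, Lemma 2]. The first ingredient has short proofs, by induction on the variables (Kuhn [9]), by induction on the inequalities (Bartl [2]), or by closedness and a nearest point (Kager [6]). A separate argument is then used to pass from an arbitrary multiplier to an extreme one. Theorem 2.1 produces an extreme multiplier at once, and the generation of $C$ is a second application of it.

**(iii) The proof of Conforti, Di Summa and Zambelli.** This is the closest to ours, and von Stengel [12, Section 10] gives an account of it. It turns the inequalities of a minimal inconsistent system into equations, by induction on the number already converted. It then applies the theorem of the alternative for linear equations and determines the signs of the multipliers. Here no inequality has to be made tight. Any choice of the points $s^i$ will do, and a single linear relation replaces the induction.
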